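# The Weakest Regularizer in Discounted Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A discounted online learner forgets old data. We say that it never forgets its inductive bias if its discounted regret against the initialization always stays below a constant. This paper determines the long-run cost of that requirement.

In unconstrained online convex optimization, every such learner performs as if a regularizer had been added to the losses. We show that one of these regularizers is pointwise smallest. Asymptotically it is a multiple of the norm, and we compute its first two terms with exact constants.

In online conformal prediction, the same requirement forces undercoverage. With target miscoverage $\alpha$ and discount factor $\lambda$, the best miscoverage rate that can be guaranteed on all bounded sequences is the root $p>\alpha$ of $\mathrm{kl}(p\|\alpha)=\log(1/\lambda)$. For each rate between $\alpha$ and this root, we find the largest admissible score range up to a factor $1+O(1-\lambda)$. The learner and the matching adversary both come from one potential function, an exponentially growing sine wave.

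## 1 Introduction

A model that is updated throughout its deployment has two sources of knowledge: a pretrained initialization, and a stream of data that gradually goes out of date. Zhang, Bombara and Yang [ZBY24] proposed to discount the data while keeping the initialization alive through regularization. They showed that adaptive online learning supplies a better regularizer for this purpose than weight decay.

A pull toward the initialization that never fades may leave a bias that never averages out. The conformal prediction experiment of [ZBY24] hints at this. With target coverage $0.9$ and discount factor $0.999$, its two discounted algorithms cover at rates $0.884$ and $0.888$. This suggests a question about all algorithms.

> If a learner must never fall far behind its initialization in discounted loss, how little can it regularize?

The answer comes from a race between learning and forgetting. The learner can leave its initialization only by risking its discounted profit, and that profit decays at rate $\log(1/\lambda)$. A signal that supplies fewer nats per round cannot finance a long move, however long it lasts.

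### 1.1 Contribution

We study the two problems of [ZBY24]. Call an algorithm *$\varepsilon$-anchored* if its discounted regret against the initialization never exceeds $\varepsilon$.

- For *Online Convex Optimization* (OCO, Section 2), we measure regularization by the long-run average regret against a comparator $u$. One anchored algorithm minimizes this quantity for all $u$ at once. The minimum is asymptotic to $\delta\|u\|$, where $\delta\approx\sqrt{2(1-\lambda)}$ is given by an explicit equation, and the next term has order $\|u\|/\log^2(\|u\|/\varepsilon)$. Existing discounted bounds give a slope that grows like $\sqrt{\log\|u\|}$. An explicit algorithm attains both terms and keeps the worst case discounted regret rate of [ZBY24].

- For *Online Conformal Prediction* (OCP, Section 3), we give nearly matching, nonasymptotic bounds on the tradeoff between $\varepsilon$, the score range $D$ and the coverage. As $\lambda\to1$, the threshold for exact long-run coverage is $\varepsilon\sim D\sqrt{\alpha(1-\alpha)/(1-\lambda^2)}$, and the entire tradeoff curve has a closed form. The limiting undercoverage for large $D$ persists for randomized algorithms on i.i.d. data. We also determine it for time-varying discount factors.

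### 1.2 Related work

**Discounting.** Kapralov and Panigrahy [KP11] combined low discounted regret with almost no loss against a default action. Andoni and Panigrahy [AP13] found the optimal tradeoff for one discount factor using the Hermite equation. For two factors they derived a system of differential inequalities, without an explicit solution. Our question also involves two factors, the second being $1$. On bounded domains, all discount factors can be served together at a logarithmic price [YYZ25, YYZ26]. Those bounds scale with the diameter even against the initialization, so they do not address anchoring.

**Adaptivity.** We use the betting view of unconstrained learning [OP16], the polar decomposition [CO18], and the addition of iterates [Cut19]. Jacobsen and Cutkosky [JC22] observed that bounded regret at the origin on every short window caps the iterates. They also used a norm penalty in mirror descent to obtain dynamic regret. Our learner has a similar constant drag, and we determine the least drag that discounting permits.

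**Conformal prediction.** Without discounting, betting algorithms have vanishing coverage error [PXL24, LDO26]. The asymmetric betting game below is the market of [LDO26] with a discount added. Recent work prices coverage constraints under other efficiency criteria [GBM26, Liu26].

**Borrowed techniques.** Relative entropy as a growth rate of wealth is due to Kelly [Kel56], and betting a discrete derivative of a potential goes back to Cover [Cov65]. Complex characteristic roots, the resulting sine profile, and a correction of order $\pi^2/\log^2$ are familiar from the Brunet–Derrida theory of traveling fronts with a cutoff [BD97, BG10]. We take that ansatz from there, but need none of its theorems.

### 1.3 Notation

$\|\cdot\|$ is the Euclidean norm, $\Pi_J$ is the projection onto an interval $J$, and logarithms are natural. We write
$$\mathrm{kl}(p\|\alpha)=p\log\frac p\alpha+(1-p)\log\frac{1-p}{1-\alpha}.$$
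For a discount factor $\lambda\in(0,1)$, let $\gamma=\log(1/\lambda)$, and let $H=(1-\lambda^2)^{-1}$ be the effective horizon. Algorithms are deterministic unless stated otherwise.

## 2 Long-run regularization

**Setting.** In round $t$, the learner predicts $x_t\in\mathbb R^d$, and the environment picks a convex $1$-Lipschitz loss $l_t$. Our algorithms only observe a subgradient $g_t\in\partial l_t(x_t)$, while our lower bounds allow full information. The discounted and the ordinary regret are
$$\mathrm{Reg}^\lambda_T(u)=\sum_{t=1}^T\lambda^{T-t}[l_t(x_t)-l_t(u)],\qquad \mathrm{Reg}_T(u)=\sum_{t=1}^T[l_t(x_t)-l_t(u)].$$

**Inductive bias.** Place the initialization at the origin. An algorithm is *$\varepsilon$-anchored* if $\mathrm{Reg}^\lambda_T(0)\le\varepsilon$ for all $T$ and all losses. Any discounted regret bound that is finite at $u=0$, uniformly over time and losses, implies this for some $\varepsilon$. The bound of [ZBY24, Theorem 4] has this form, apart from an iterate stability term that pays for not knowing the Lipschitz constant. Here that constant is known.

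**Effective regularizer.** For an algorithm $\mathcal A$, define
$$\psi_{\mathcal A}(u)=\limsup_{T\to\infty}\frac1T\sup_{l_{1:T}}\mathrm{Reg}_T(u).$$
This is the smallest penalty such that, in the long run, the average loss of $\mathcal A$ is always at most the average loss of $u$ plus the penalty.

### 2.1 Preliminary

Discounted and ordinary sums are linked by a simple identity. If $W_0=0$ and $W_t=\lambda W_{t-1}+a_t$, then
$$\sum_{t=1}^Ta_t=\lambda W_T+(1-\lambda)\sum_{t=1}^TW_t.\tag{1}$$
In particular, an $\varepsilon$-anchored algorithm has $\mathrm{Reg}_T(0)\le\varepsilon+(1-\lambda)\varepsilon T$.

**Existing regularizers.** Consider weight decay, $x_{t+1}=\lambda x_t-\eta g_t$. Testing it on constant gradients gives
$$\psi_{\mathcal A}(u)\ge\max_{m\in[0,1]}\Big[m\|u\|-\frac{\eta m^2}{1-\lambda}\Big].$$
This is quadratic at first, and then has the trivial slope $1$.

Adaptive algorithms do better. By Eq. (1), a discounted regret of order $\|u\|\sqrt{H\log\|u\|}$ yields a slope of order $\sqrt{H^{-1}\log\|u\|}$. This slope still grows, and eventually it too becomes trivial. Indeed, discounted gradient sums are bounded, so a continuous prediction function of them has bounded iterates. A constant unit gradient then gives $\psi_{\mathcal A}(u)\ge\|u\|-O(1)$.

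Comparator-dependent bounds usually trade one comparator against another, so it is not obvious that a best regularizer exists.

**Theorem 1.** *For all $\lambda\in(0,1)$ and $\varepsilon>0$, there is a convex function $\psi^\star$ with the following property in every dimension. Each $\varepsilon$-anchored algorithm satisfies $\psi_{\mathcal A}(u)\ge\psi^\star(\|u\|)$ for all $u$, and some $\varepsilon$-anchored algorithm attains equality for all $u$.*

### 2.2 Sine potential

To compute $\psi^\star$, we study a scalar game that will also cover OCP. Fix $\alpha\in(0,1/2]$ and $\lambda\in(\alpha,1)$. The learner bets $x_t\in\mathbb R$, the environment answers with $b_t\in[0,1]$, and the discounted wealth evolves as
$$W_t=\lambda W_{t-1}+x_t(b_t-\alpha),\qquad W_0=0.$$
The learner must keep $W_t\ge-\varepsilon$. Define the *critical rate* $p_\star\in(\alpha,1)$ by
$$\mathrm{kl}(p_\star\|\alpha)=\log(1/\lambda).\tag{2}$$

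Suppose the learner wants to make large bets whenever the average outcome exceeds some $p\in[\alpha,p_\star)$. Put $q=1-p$. A natural state is the undiscounted sum of $b_t-p$. A potential $F$ of that state can be tracked exactly on binary outcomes if
$$\alpha F(z+q)+(1-\alpha)F(z-p)=\lambda F(z).\tag{3}$$
For $p<p_\star$, no real exponential solves this equation, but a complex one does. Define $\omega\in(0,\pi)$ and $\theta$ by
$$p\log\frac{\sin p\omega}{\alpha\sin\omega}+q\log\frac{\sin q\omega}{(1-\alpha)\sin\omega}=\gamma,\qquad \theta=\log\frac{(1-\alpha)\sin p\omega}{\alpha\sin q\omega},\tag{4}$$
and write $\theta+i\omega=\rho e^{i\phi}$. Our potential is
$$F(z)=e^{\theta z}\Big(\frac\theta\omega\sin\omega z-\cos\omega z\Big).$$
The following constants, all functions of $p$, describe its first arch:
$$P=\frac\pi\omega,\qquad M=e^{\pi\theta/\omega},\qquad Z=\frac{\pi-\phi}\omega,\qquad \Gamma=\rho\,e^{(\pi-\phi)\cot\phi},\qquad\kappa=-F(-2).$$

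**Lemma 1.** *Eq. (4) has a unique solution. It is continuous in $p$, and $\theta\ge0$. The function $F$ satisfies Eq. (3) on $\mathbb R$. Moreover:*

1. *$F$ decreases on $[-P,0]$, increases from $-1$ to $M$ on $[0,P]$, and decreases on $[P,2P]$.*
2. *$F'$ strictly increases on $[0,Z]$, and $F'(Z)=\Gamma$ is its maximum on $[-P,2P]$.*
3. *$F'(Z-s)=-\Gamma F(-s)$ for all $s$, and $\kappa\ge1-2\rho^2$.*

Call $p$ *regular* if $Z>2$. In that case $\kappa\in(0,1)$. The learner uses the convex part of the arch.

> **Algorithm 1: sine learner.** Input: a regular $p$ and a budget $\varepsilon$.
>
> Let $\Phi(z)=F(\max\{z,0\})$ and $z_1=0$. In round $t$:
> 1. Bet $x_t=\varepsilon[\Phi(z_t+q)-\Phi(z_t-p)]$.
> 2. Observe $b_t$, and set $z_{t+1}=\Pi_{[-1,Z-1]}(z_t+b_t-p)$.

The state is never multiplied by $\lambda$. It is pulled back by the constant drag $p-\alpha$, which is how a norm penalty acts.

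**Lemma 2 (Learner).** *From any initial wealth $W_0\ge-\varepsilon$, Algorithm 1 keeps $W_t\ge-\varepsilon$. For all $T$ and all $v\in[0,\varepsilon\kappa\Gamma]$,*
$$\sum_{t=1}^T(v-x_t)(b_t-\alpha)\le T\big[(p-\alpha)v+(1-\lambda)\varepsilon\big]+vZ.$$

The environment can use the same potential. It simulates a slightly richer sine learner, answers $0$ when the real learner bets more than the simulation, and answers $1$ otherwise. The real learner then never gets ahead of the simulation.

**Lemma 3 (Adversary).** *Let $p$ be regular. The environment can choose $b_t\in\{0,1\}$ so that, for as long as the wealth stays at least $-\varepsilon$,*
$$b_t=1\ \Rightarrow\ x_t\le\frac{\varepsilon\Gamma}\kappa,\qquad W_t\le\frac{\varepsilon M}\kappa,\qquad\sum_{i=1}^tb_i\ge pt-P.$$

The next lemma evaluates the constants in two regimes. Let
$$\sigma^2=\alpha(1-\alpha),\qquad B=\frac{\pi^2}2\,p_\star(1-p_\star)\log\frac{p_\star(1-\alpha)}{\alpha(1-p_\star)},\qquad \chi(c)=\exp\frac{c(\pi-\arccos c)}{\sqrt{1-c^2}}.$$
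The function $\chi$ is an increasing bijection from $[0,1)$ to $[1,\infty)$.

**Lemma 4.**

1. *Fix $\alpha$ and $\lambda$. For each sufficiently large $\ell$, there is a regular $p(\ell)$ with $\log M=\ell$. It satisfies*
$$p(\ell)=p_\star-B\ell^{-2}+O(\ell^{-4}),\qquad\log\Gamma=\ell+O(1),\qquad\log\kappa=O(1),\qquad Z=O(\ell).$$
2. *Fix $\alpha$ and let $\lambda\to1$. Eventually every $p\in[\alpha,p_\star)$ is regular, and $\kappa=1-O(1-\lambda)$ uniformly in $p$. If $p=\alpha+c\sigma/\sqrt H$ for a fixed $c\in[0,1)$, then eventually $p<p_\star$, and $\sigma\sqrt H\,\Gamma\to\chi(c)$.*

We fix $\ell_0$ large enough that $p_j:=p(\ell_0+j)$, $j\ge1$, is an increasing sequence. The expansion in part 1 makes this possible.

### 2.3 Main result

OCO corresponds to $\alpha=1/2$. Our algorithm adds up sine learners with summable budgets and lifts the sum to $\mathbb R^d$. It then adds one discounted FTRL learner, which takes care of the discounted regret. The details are in Algorithm 2, Appendix A.3.

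**Theorem 2 (Main result).** *Let $\lambda\in(1/2,1)$, and let $\delta\in(0,1)$ solve $\mathrm{kl}(\frac{1+\delta}2\|\frac12)=\log(1/\lambda)$. Write $L=\log(e+\|u\|/\varepsilon)$. As $L\to\infty$,*
$$\frac{\psi^\star(\|u\|)}{\|u\|}=\delta-\frac{\pi^2(1-\delta^2)}{4L^2}\log\frac{1+\delta}{1-\delta}+O\Big(\frac{\log L}{L^3}\Big).\tag{5}$$
*Furthermore, Algorithm 2 is $\varepsilon$-anchored, and for all $T$ and $u$ it guarantees*
$$\mathrm{Reg}_T(u)\le T\big[\delta_u\|u\|+(1-\lambda)\varepsilon\big]+\varepsilon+O\big(\|u\|(\sqrt T+L)\big),$$
$$\mathrm{Reg}^\lambda_T(u)\le O\Big(\varepsilon+\|u\|\sqrt{H\log(e+\|u\|\sqrt H/\varepsilon)}\Big).$$
*Here $\delta_u<\delta$, and $\delta_u$ also has the expansion (5). The constant in the last bound is absolute, and the others depend only on $\lambda$.*

The theorem has three consequences.

- Anchoring rules out sublinear regret against distant comparators. A larger budget $\varepsilon$ moves the onset of this effect outward, but does not change the limiting slope $\delta$.
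- The slope never needs to exceed $\delta$, and $\delta\sim H^{-1/2}$ as $\lambda\to1$. Thus the factor $\sqrt{\log\|u\|}$ of parameter-free learning does not have to be paid again in each effective horizon.
- The discounted bound is the worst case rate of [ZBY24], with its hyperparameter set to $\varepsilon/\sqrt H$. Weakening the regularization therefore costs at most a constant factor in that rate.

## 3 Online conformal prediction

In OCP, regularization shows up directly as lost coverage. Lemmas 2 and 3 then match almost exactly, even at finite parameters.

### 3.1 Preliminary

Fix a target miscoverage $\alpha\in(0,1/2]$ and a discount factor $\lambda\in(\alpha,1)$. The learner picks a radius $r_t\ge0$, and then a score $r_t^*\in[0,D]$ is revealed. Following [ZBY24], the miss indicator is $\mathrm{err}_t=\mathbf 1[r_t\le r_t^*]$. The pinball loss is $l_t(r)=\alpha(r-r_t^*)+\max\{r_t^*-r,0\}$, so
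$$l_t(0)-l_t(r_t)=\min\{r_t,r_t^*\}-\alpha r_t\ \ge\ r_t(\mathrm{err}_t-\alpha).\tag{6}$$
Anchoring is defined as before. We run Algorithm 1 with $r_t=x_t$ and $b_t=\mathrm{err}_t$.

**Our goal.** We want the minimax long-run miscoverage
$$\mathrm{Mis}(D)=\inf_{\varepsilon\text{-anchored }\mathcal A}\ \sup_{r_1^*,r_2^*,\ldots\in[0,D]}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm{err}_t.$$
In this definition, the algorithm may know $D$ and needs to be anchored only on scores in $[0,D]$.

For comparison, [ZBY24, Theorem 5] and Eq. (1) bound the excess miscoverage of their algorithm by a quantity that grows with $\log D$. Its radii are also bounded independently of $D$, so it never covers a sufficiently large constant score.

### 3.2 Main result

**Theorem 3.** *Let $p\in[\alpha,p_\star)$ be regular.*

1. *If $D\le\kappa\Gamma\varepsilon$, then Algorithm 1 is $\varepsilon$-anchored, and on every interval $I$ of rounds,*
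$$\Big|\sum_{t\in I}\mathrm{err}_t-p|I|\Big|\le Z.$$
2. *If $D\ge\kappa^{-1}\Gamma\varepsilon$, then for every $\varepsilon$-anchored algorithm there is a score sequence in $\{0,D\}$ with*
$$\sum_{t=1}^T\mathrm{err}_t\ge pT-P\quad\text{for all }T.$$

By Lemma 4, the two thresholds differ by a factor $1+O(1-\lambda)$, uniformly in $p$. The guarantee in part 1 holds on exact windows of every length.

**Corollary 1.**

1. *Fix $\alpha$ and $\lambda$. As $L=\log(D/\varepsilon)\to\infty$,*
$$\mathrm{Mis}(D)=p_\star-\frac B{L^2}+O(L^{-3}).$$
*One anchored algorithm, which does not know $D$ and observes only $\mathrm{err}_t$, misses at most $(p_\star-BL^{-2}+O(L^{-3}))|I|+O(L^2)$ times on every interval $I$.*
2. *Fix $\alpha$, and let $\lambda\to1$ with $D\sigma\sqrt H/\varepsilon\to k\in(0,\infty)$. If $k<1$, then eventually an anchored algorithm has long-run miscoverage exactly $\alpha$ on every sequence. If $k>1$, then*
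$$\mathrm{Mis}(D)=\alpha+\big(\chi^{-1}(k)+o(1)\big)\frac\sigma{\sqrt H}.$$

**Example.** For $\alpha=0.1$ and $\lambda=0.999$, Eq. (2) gives $1-p_\star\approx0.886$. This is the best coverage that an anchored algorithm can guarantee on all bounded sequences. It is close to the rates $0.884$ and $0.888$ measured in [ZBY24]. The agreement is only suggestive, since that experiment is finite and not worst case, and its algorithms are not shown to be anchored.

**Other initializations.** The anchor can be any sequence of baseline radii $\hat r_t\ge0$, such as the output of another OCP algorithm. Predict $r_t=\hat r_t+x_t$. Convexity gives $l_t(\hat r_t)-l_t(r_t)\ge x_t(\mathrm{err}_t-\alpha)$, and the proofs of our upper bounds on misses only use $r_t\ge x_t$. So any baseline can be given long-run miscoverage at most $p_\star$, for at most $\varepsilon$ of extra discounted loss.

**Stationary data.** The critical rate does not depend on adversarial scores or on determinism.

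**Theorem 4.** *For every $p\in(\alpha,p_\star)$ there are $C,\nu>0$, depending only on $p,\alpha,\lambda$, such that the following holds. Suppose a randomized algorithm satisfies $\mathbb E[\mathrm{Reg}_T^\lambda(0)]\le\varepsilon$ for all $T$ and each fixed score sequence. Let the scores be i.i.d., equal to $D$ with probability $p$ and to $0$ otherwise. Then in every round,*
$$\mathbb P(\mathrm{err}_t=1)\ge p-C(\varepsilon/D)^\nu.$$

**Time-varying discounting.** Finally, fix a sequence $\lambda_t\in[\lambda_-,\lambda_+]\subset(\alpha,1)$. Anchoring now means that $W_t=\lambda_tW_{t-1}+l_t(0)-l_t(r_t)$ stays at least $-\varepsilon$. We assume that $\lambda_t$ is announced before $r_t$ is chosen, whereas [ZBY24] reveals the corresponding factor just afterward.

Let $Q(y)$ be the root $p>\alpha$ of $\mathrm{kl}(p\|\alpha)=y$. Cut time into blocks of length $n$, let $\gamma_{n,k}$ be the average of $\log(1/\lambda_t)$ on block $k$, and put
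$$\bar p_n=\limsup_{K\to\infty}\frac1K\sum_{k=1}^KQ(\gamma_{n,k}).$$

**Theorem 5.** *The limit $\bar p=\lim_n\bar p_n$ exists. One anchored algorithm, which knows neither $D$ nor the future discount factors, has long-run miscoverage at most $\bar p$ on every bounded score sequence. No anchored algorithm guarantees a smaller rate on all such sequences, even if it knows all the discount factors.*

The function $Q$ is strictly concave. For the same total amount of forgetting, alternating two factors every round therefore costs more coverage than alternating them in phases of lengths $1,2,3,\ldots$

## 4 Conclusion

A learner that never forgets its initialization has an unavoidable long-run bias, set by the balance between relative entropy and $\log(1/\lambda)$. A constant drag combined with a sine potential attains this limit in both OCO and OCP.

Some questions remain. We have bounds but no formula for $\psi^\star$ at moderate $\|u\|/\varepsilon$. For randomized OCP algorithms, we determine the limit $p_\star$ but not the frontier at finite $D$. Our algorithms are also tuned to the worst case, and a version that adapts to the gradient variance would be a natural next step.

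# Appendix

**Organization.** Appendix A proves the results on OCO and the betting game. Appendix B proves the results on OCP.

## A Detail of Section 2

### A.1 Existence of the weakest regularizer

We first recall the polar decomposition [CO18]. A direction learner predicts $w_t$ in the unit ball. A scalar learner predicts $y_t$ and receives the gradient $\langle g_t,w_t\rangle\in[-1,1]$. For $u\ne0$,
$$\langle g_t,y_tw_t-u\rangle=\langle g_t,w_t\rangle(y_t-\|u\|)+\|u\|\Big\langle g_t,w_t-\frac u{\|u\|}\Big\rangle.\tag{7}$$
For $u=0$ the last term is absent, so anchoring passes from $y_t$ to $y_tw_t$.

We use two known direction learners, both forms of projected gradient descent on the unit ball. With learning rate $2/\sqrt t$, the ordinary regret is at most $3\sqrt T$ [Ora19, Chapter 2]. With the learning rate of [ZBY24, Theorem 2], the discounted regret is at most $3\sqrt H$ at all times.

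**Proof of Theorem 1.** For $v\in\mathbb R$, let
$$R_n(v)=\inf\ \sup_{g_{1:n}\in[-1,1]^n}\ \sum_{t=1}^ng_t(x_t-v),$$
where the infimum is over $\varepsilon$-anchored algorithms for scalar linear losses. Then $0\le R_n(v)\le n|v|$, and $R_n$ is $n$-Lipschitz. It is convex, because a convex combination of anchored algorithms is anchored. Hence $\psi^\star=\limsup_nR_n/n$ is convex.

Given any anchored algorithm on $\mathbb R^d$, feed it gradients along a line through $0$ and $u$, and project its predictions onto that line. The result is an anchored scalar algorithm. Thus $\psi_{\mathcal A}(u)\ge\psi^\star(\|u\|)$.

For the converse, Eq. (7) reduces the task to scalar linear losses. We work in stages $k=1,2,\ldots$, each with a target $v_k$ chosen below.

- Predict $0$ for $m_k=\lceil\sqrt k\rceil$ rounds.
- Start an anchored algorithm whose $k$-round regret against $v_k$ is at most $R_k(v_k)+1$. Play its predictions, multiplied by $1-\lambda^{m_k}$, for $k$ rounds.

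If the wealth $-\mathrm{Reg}^\lambda_t(0)$ is at least $-\varepsilon$ before the stage, it is at least $-\lambda^{m_k}\varepsilon$ after the idle rounds. The active rounds contribute at least $-(1-\lambda^{m_k})\varepsilon$ at any time. By induction, the combined algorithm is anchored.

Let $G_k$ be the sum of the gradients in the active rounds of stage $k$. The function $f_k(v)=R_k(v)+G_kv$ is convex and $2k$-Lipschitz, with $f_k(0)=0$. Choose the targets by dual averaging,
$$v_k=-\eta_k\sum_{i<k}h_i,\qquad \eta_k=k^{-3/2},\qquad h_i\in\partial f_i(v_i).$$
Then $|v_k|\le\sqrt k$, and the standard bound [Ora19, Chapter 7] gives
$$\sum_{k\le K}[f_k(v_k)-f_k(v)]\le\frac{v^2}{2\eta_K}+\frac12\sum_{k\le K}\eta_kh_k^2\le\Big(\frac{v^2}2+2\Big)K^{3/2}.$$
Our loss in stage $k$ is at most
$$(1-\lambda^{m_k})(f_k(v_k)+1)\le f_k(v_k)+1+2k^{3/2}\lambda^{m_k},$$
and the last term is summable.

Suppose $K$ stages are complete at time $T$, so that $T\sim K^2/2$. By Eq. (1), our loss in the unfinished stage is $O(K)$. The idle and unfinished rounds number $O(K^{3/2})$. For each fixed $v$, uniformly over the gradients,
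$$\mathrm{Reg}_T(v)\le\sum_{k\le K}R_k(v)+O(K^{3/2})\le T\psi^\star(v)+o(T).\qquad\square$$

### A.2 Analysis of the sine potential

**Proof of Lemma 1.** Euler's product gives $-\log(\sin x/x)=\sum_{k\ge1}c_kx^{2k}$ for $|x|<\pi$, with all $c_k>0$ and $c_1=1/6$. The first equation in (4) therefore reads
$$\gamma-\mathrm{kl}(p\|\alpha)=\sum_{k\ge1}c_k\big(1-p^{2k+1}-q^{2k+1}\big)\omega^{2k}.\tag{8}$$
All coefficients are positive, and the first term is $pq\omega^2/2$. The series diverges as $\omega\uparrow\pi$, as is clear from Eq. (4). This gives existence, uniqueness and continuity of $\omega$.

For fixed $\omega$, the logarithmic derivative of $\sin p\omega/\sin q\omega$ in $p$ is $\omega\sin\omega/(\sin p\omega\sin q\omega)>0$. At $p=\alpha\le1/2$, the ratio is at least $\alpha/(1-\alpha)$, because $\sin x/x$ decreases on $(0,\pi)$. Hence $\theta\ge0$ and $\phi\in(0,\pi/2]$.

Together, the two equations in (4) give
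$$\alpha e^{q\theta}=\lambda\frac{\sin p\omega}{\sin\omega},\qquad(1-\alpha)e^{-p\theta}=\lambda\frac{\sin q\omega}{\sin\omega}.$$
Also $e^{iq\omega}\sin p\omega+e^{-ip\omega}\sin q\omega=\sin\omega$. So $e^{(\theta+i\omega)z}$ solves Eq. (3). The same is true of $F$, which is a linear combination of its real and imaginary parts.

Differentiation gives
$$F'(z)=\frac{\rho^2}\omega e^{\theta z}\sin\omega z,\qquad F''(z)=\frac{\rho^3}\omega e^{\theta z}\sin(\omega z+\phi).$$
Items 1 and 2 follow from the signs of these expressions and from $\omega=\rho\sin\phi$. For item 3,
$$F'(Z-s)=\frac{\rho^2}\omega e^{\theta(Z-s)}\sin(\phi+\omega s)=\Gamma e^{-\theta s}\Big(\cos\omega s+\frac\theta\omega\sin\omega s\Big)=-\Gamma F(-s).$$
Finally, $|F'(-s)|\le\rho^2s$ for $s\ge0$. Integrating over $[0,2]$ gives $\kappa\ge1-2\rho^2$. $\square$

**Proof of Lemma 2.** On $(-\infty,Z]$, the function $\Phi$ is convex, nondecreasing and at least $-1$. For $z\le Z-1$, we claim that
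$$\lambda\Phi(z)\ge\alpha\Phi(z+q)+(1-\alpha)\Phi(z-p).$$
For $z\ge0$, this follows from Eq. (3), since $\Phi\le F$ on $[-1,0]$. For $z<0$, the left side equals its value at $0$, and the right side is at most its value at $0$.

The claim and convexity give
$$\lambda\Phi(z_t)+\frac{x_t}\varepsilon(b_t-\alpha)\ge b_t\Phi(z_t+q)+(1-b_t)\Phi(z_t-p)\ge\Phi(z_t+b_t-p).$$
Let $o_t=\max\{z_t+b_t-p-(Z-1),0\}$ be the amount removed by the upper projection. The lower projection does not change $\Phi$, and $\Phi'\ge F'(Z-2)=\kappa\Gamma$ on $[Z-1,Z]$. Therefore
$$x_t(b_t-\alpha)\ge\varepsilon\big[\Phi(z_{t+1})-\lambda\Phi(z_t)+\kappa\Gamma o_t\big].\tag{9}$$
Since $W_0\ge-\varepsilon=\varepsilon\Phi(z_1)$, induction gives $W_t\ge\varepsilon\Phi(z_{t+1})\ge-\varepsilon$.

Now sum Eq. (9), using $\Phi\ge-1=\Phi(z_1)$ and $v\le\varepsilon\kappa\Gamma$:
$$\sum_{t\le T}x_t(b_t-\alpha)\ge-(1-\lambda)\varepsilon T+v\sum_{t\le T}o_t.$$
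The update rule gives $\sum_{t\le T}(b_t-p)\le Z+\sum_{t\le T}o_t$. Combining the two inequalities proves the bound. $\square$

**Proof of Lemma 3.** Let $\varepsilon'=\varepsilon/\kappa$ and $y_1=P$. In round $t$, set
$$\tau_t=\varepsilon'[F(y_t+q)-F(y_t-p)],\qquad b_t=\mathbf 1[x_t\le\tau_t],\qquad y_{t+1}=\min\{P,\ y_t+b_t-p\}.$$
We show by induction that $y_t\in(0,P]$ and $W_{t-1}\le\varepsilon'F(y_t)$. Both hold for $t=1$.

The choice of $b_t$ ensures $(x_t-\tau_t)(b_t-\alpha)\le0$. Using Eq. (3) and $b_t\in\{0,1\}$,
$$W_t\le\varepsilon'\lambda F(y_t)+\tau_t(b_t-\alpha)=\varepsilon'F(y_t+b_t-p)\le\varepsilon'F(y_{t+1}).$$
The last step holds because $F$ decreases on $[P,P+1]$.

Suppose $y_{t+1}\le0$. Then $y_{t+1}=-s$ for some $s\in[0,1)$, and Lemma 1 gives $F(-s)=-F'(Z-s)/\Gamma<-\kappa$. This would make $W_t<-\varepsilon$. So the induction continues for as long as the wealth is at least $-\varepsilon$.

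By Lemma 1, $\tau_t\le\varepsilon'\Gamma$ and $W_t\le\varepsilon'M$. Finally, $\sum_{i\le t}(b_i-p)\ge y_{t+1}-y_1\ge-P$. $\square$

**Proof of Lemma 4.** In both regimes, $p$ stays in a compact subset of $(0,1)$. Eq. (8) gives $pq\omega^2/2\le\gamma-\mathrm{kl}(p\|\alpha)$. Thus $\omega\to0$ when $p\uparrow p_\star$ or $\lambda\to1$, and
$$\gamma-\mathrm{kl}(p\|\alpha)=\frac{pq\omega^2}2+O(\omega^4),\qquad\theta=\log\frac{p(1-\alpha)}{\alpha q}+O(\omega^2).\tag{10}$$
Since $Z\ge\pi/(2\omega)$, regularity eventually holds.

*Part 1.* Let $\theta_\star=\log\frac{p_\star(1-\alpha)}{\alpha(1-p_\star)}>0$, which is the derivative of $\mathrm{kl}(\cdot\|\alpha)$ at $p_\star$. As $p\uparrow p_\star$, Eq. (10) gives
$$p_\star-p=\frac{p_\star(1-p_\star)}{2\theta_\star}\omega^2+O(\omega^4),\qquad\theta=\theta_\star+O(\omega^2).$$
The continuous function $\log M=\pi\theta/\omega$ tends to infinity, so it takes every large value $\ell$. At such a point, $\omega=(\pi\theta_\star/\ell)(1+O(\ell^{-2}))$. This gives the expansion of $p(\ell)$, and $Z=O(\ell)$.

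Next, $\Gamma=\rho Me^{-\phi\cot\phi}$, where $\rho\to\theta_\star$ and $\phi\cot\phi\in[0,1]$. Hence $\log\Gamma=\ell+O(1)$. Finally, $\kappa\to e^{-2\theta_\star}(1+2\theta_\star)>0$.

*Part 2.* Pinsker's inequality gives $p_\star-\alpha=O(\sqrt\gamma)$. By Eq. (10), $\rho^2=O(\gamma)$ uniformly in $p$, so $\kappa=1-O(1-\lambda)$ by Lemma 1.

For $p=\alpha+c\sigma/\sqrt H$, we have $2H\gamma\to1$ and $2H\,\mathrm{kl}(p\|\alpha)\to c^2$. So eventually $p<p_\star$, and Eq. (10) gives
$$\sigma\sqrt H\,(\theta,\omega)\to\big(c,\sqrt{1-c^2}\big).$$
Thus $\sigma\sqrt H\rho\to1$ and $\phi\to\arccos c$. Substituting into $\Gamma$ finishes the proof. $\square$

### A.3 Analysis of the main algorithm

The next lemma is of a known type [KP11, AP13, ZBY24]. We include a proof because we need a version without a stability term.

**Lemma 5.** *There is an $\varepsilon$-anchored algorithm for linear losses on $\mathbb R^d$ with*
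$$\mathrm{Reg}_T^\lambda(u)\le O\Big(\varepsilon+\|u\|\sqrt{H\log(e+\|u\|\sqrt H/\varepsilon)}\Big).$$

**Proof.** By Eq. (7) with the discounted direction learner, it suffices to treat $d=1$. Let $a=1-\lambda$ and $\Psi(s)=e^{as^2/2}-\sqrt e$. Put $s_0=0$ and $s_t=\lambda s_{t-1}-g_t$, and predict
$$x_t=\frac\varepsilon2\big[\Psi(\lambda s_{t-1}+1)-\Psi(\lambda s_{t-1}-1)\big].$$
Using $\cosh y\le e^{y^2/2}$, $\lambda(1+a)\le1$ and convexity of the exponential,
$$e^{a(\lambda^2s^2+1)/2}\cosh(a\lambda s)\le e^{\lambda as^2/2+a/2}\le\lambda e^{as^2/2}+a\sqrt e.$$
Equivalently, $\frac12[\Psi(\lambda s+1)+\Psi(\lambda s-1)]\le\lambda\Psi(s)$. Since $\Psi$ is convex and $\Psi(0)<0$, induction gives
$$-\mathrm{Reg}^\lambda_T(0)\ge\varepsilon\Psi(s_T)\ge-\varepsilon.$$

Let $\xi=\sqrt a|s_T|$ and $K=|u|/(\varepsilon\sqrt a)$. Then $\mathrm{Reg}_T^\lambda(u)\le\varepsilon(\sqrt e+K\xi-e^{\xi^2/2})$. If $K\xi>e^{\xi^2/2}$, the inequality $\xi\le e^{\xi^2/4}$ forces $\xi\le2\sqrt{\log(e+K)}$. The claim follows from $1/a\le2H$. $\square$

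> **Algorithm 2.** Predict the sum of two parts, and give both the subgradient $g_t$ at that sum.
>
> 1. The first part is the algorithm of Lemma 5 with budget $\varepsilon/2$.
> 2. The second part is $\frac12w_t\sum_{j\le t}x_t^{(j)}$.
>    - The direction $w_t$ follows projected gradient descent on the unit ball, with learning rate $2/\sqrt t$.
>    - The bets $x_t^{(j)}$ come from a copy of Algorithm 1 started in round $j$, with $\alpha=1/2$, parameter $p_j$ and budget $\varepsilon_j=\varepsilon/(2j(j+1))$.
>    - Every copy receives $b_t=(1-\langle g_t,w_t\rangle)/2$.

**Proof of Theorem 2.** With $\alpha=1/2$, we have
$$\delta=2p_\star-1,\qquad 2B=\frac{\pi^2}4(1-\delta^2)\log\frac{1+\delta}{1-\delta}.$$

*Upper bounds.* By convexity, we may linearize the losses. Copy $j$ contributes $x_t^{(j)}(b_t-\frac12)$ to the gain $-\langle g_t,x_t\rangle$. The budgets sum to $\varepsilon$, so Lemmas 2 and 5 show that Algorithm 2 is anchored. The discounted bound follows by comparing the first part with $u$ and the second with $0$.

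For the ordinary regret, let $j$ be the first index with $\varepsilon_j\kappa(p_j)\Gamma(p_j)\ge2\|u\|$. By Lemma 4,
$$\log\frac{\varepsilon_j\kappa(p_j)\Gamma(p_j)}\varepsilon=j-2\log j+O(1),\qquad\text{so}\qquad j=L+2\log L+O(1).$$
Compare copy $j$ with $u$, using Eq. (7) and Lemma 2 with $v=2\|u\|$. Its regret is at most
$$T\big[(2p_j-1)\|u\|+(1-\lambda)\varepsilon_j\big]+\|u\|\big(j+2Z(p_j)+3\sqrt T\big),$$
where $j\|u\|$ accounts for the rounds before the copy starts.

Compare all the other components with $0$. By Eq. (1), they add at most $(\varepsilon-\varepsilon_j)(1+(1-\lambda)T)$. This proves the stated bound with $\delta_u=2p_j-1<\delta$, and Lemma 4 gives the expansion of $\delta_u$. Dividing by $T$ gives the upper bound in Eq. (5).

*Lower bound.* Take the optimal algorithm of Theorem 1 with $d=1$. Apply Lemma 3 to the bets $2x_t$, and use the losses $l_t(x)=(1-2b_t)x$. The wealth in the betting game equals $-\mathrm{Reg}_t^\lambda(0)$, so it stays at least $-\varepsilon$. By Eq. (1), for $v\ge0$,
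$$\mathrm{Reg}_T(v)\ge v\big[(2p-1)T-2P\big]-\big(1+(1-\lambda)T\big)\frac{\varepsilon M}\kappa.$$
Hence, for every regular $p$,
$$\psi^\star(v)\ge(2p-1)v-(1-\lambda)\frac{\varepsilon M}\kappa.$$
Take $v=\|u\|$ and $p=p(L-3\log L)$. The last term is $O(v/L^3)$, and $2p-1=\delta-2BL^{-2}+O(L^{-3}\log L)$. $\square$

## B Detail of Section 3

### B.1 Constant discount factor

**Proof of Theorem 3.** *Part 1.* Anchoring follows from Lemma 2 and Eq. (6). We show that the projection in Algorithm 1 is never active.

If $z_t\le-q$, then $r_t=0$, so the round is a miss and the state increases. Otherwise $z_t+b_t-p>-1$. This handles the lower end.

If $z_t+q>Z-1$, then $z_t-p>Z-2>0$. Lemma 1 then gives
$$r_t=\varepsilon\int_{z_t-p}^{z_t+q}F'(z)\,dz>\varepsilon F'(Z-2)=\varepsilon\kappa\Gamma\ge D.$$
So the round is covered and the state decreases. This handles the upper end.

Therefore $\sum_{t\in I}(\mathrm{err}_t-p)$ is a difference of two points of $[-1,Z-1]$.

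*Part 2.* Apply Lemma 3 to the bets $r_t$, and set $r_t^*=Db_t$. Suppose the wealth in the betting game has so far stayed at least $-\varepsilon$. If $b_t=1$, then $r_t\le\varepsilon\Gamma/\kappa\le D$. So for either value of $b_t$,
$$\mathrm{err}_t\ge b_t,\qquad l_t(0)-l_t(r_t)=r_t(b_t-\alpha).$$
Inductively, that wealth equals $-\mathrm{Reg}^\lambda_t(0)\ge-\varepsilon$ at all times. Lemma 3 now gives the bound on misses. $\square$

**Proof of Corollary 1.** *Part 1.* For a sufficiently large constant $C$, Lemma 4 shows that $p(L+C)$ satisfies the first condition of Theorem 3, and $p(L-C)$ satisfies the second. So $p(L-C)\le\mathrm{Mis}(D)\le p(L+C)$, which gives the expansion.

When $D$ is unknown, start Algorithm 1 with $p_1$. Whenever its upper projection is active, restart it in the next round with the next parameter $p_j$. Every phase can use the full budget $\varepsilon$, because Lemma 2 allows any initial wealth of at least $-\varepsilon$.

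By the proof of Theorem 3, no restart occurs once $\varepsilon\kappa(p_j)\Gamma(p_j)\ge D$. So the index never exceeds some $J=L+O(1)$. On any interval within phase $j$, the sum of $\mathrm{err}_t-p_j$ is at most $Z(p_j)+1$. Hence
$$\sum_{t\in I}\mathrm{err}_t\le p_J|I|+\sum_{j\le J}(Z(p_j)+1)\le p_J|I|+O(L^2).$$

*Part 2.* Fix $c\in[0,1)$ and put $p=\alpha+c\sigma/\sqrt H$. By Lemma 4, the first condition of Theorem 3 eventually holds if $\chi(c)>k$, and the second eventually holds if $\chi(c)<k$. For $k<1$, take $c=0$. For $k>1$, let $c$ approach $\chi^{-1}(k)$ from each side. $\square$

**Proof of Theorem 4.** Write the scores as $Db_t$. For a fixed score sequence, average over the algorithm's randomness, and define
$$\bar r_t=\mathbb E[r_t],\qquad Y_t=\varepsilon-\mathbb E[\mathrm{Reg}_t^\lambda(0)]\ge0,\qquad U_t=\lambda Y_{t-1}+(1-\lambda)\varepsilon.$$
Given $b_{1:t-1}$, let $Y_t^{(0)}$ and $Y_t^{(1)}$ be the two possible values of $Y_t$. The equality in Eq. (6) gives
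$$Y_t^{(0)}=U_t-\alpha\bar r_t,\qquad Y_t^{(1)}\le U_t+(1-\alpha)\bar r_t.$$
Thus $\bar r_t\le U_t/\alpha$ and $\alpha Y_t^{(1)}+(1-\alpha)Y_t^{(0)}\le U_t$. For $\nu\in(0,1)$, Hölder's inequality yields
$$p\big(Y_t^{(1)}\big)^\nu+q\big(Y_t^{(0)}\big)^\nu\le h(\nu)U_t^\nu,\qquad h(\nu)=\Big[p\Big(\frac p\alpha\Big)^{\frac\nu{1-\nu}}+q\Big(\frac q{1-\alpha}\Big)^{\frac\nu{1-\nu}}\Big]^{1-\nu}.$$
We have $\log h(\nu)=\nu\,\mathrm{kl}(p\|\alpha)+O(\nu^2)$. Since $p<p_\star$, we can fix $\nu$ with $\beta:=\lambda^\nu h(\nu)<1$.

Now take expectations over the scores. Subadditivity of $y\mapsto y^\nu$ gives $\mathbb E[U_{t+1}^\nu]\le\beta\,\mathbb E[U_t^\nu]+\varepsilon^\nu$. As $U_1=\varepsilon$, we get $\mathbb E[U_t^\nu]\le\varepsilon^\nu/(1-\beta)$ for all $t$. Markov's inequality, applied conditionally on the scores, gives
$$\mathbb P(r_t>D)\le\mathbb E\big[\min\{1,\bar r_t/D\}\big]\le\mathbb E\big[(\bar r_t/D)^\nu\big]\le\frac1{1-\beta}\Big(\frac\varepsilon{\alpha D}\Big)^\nu.$$
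Finally, $b_t$ is independent of $r_t$, so $\mathbb P(\mathrm{err}_t=1)\ge p\,\mathbb P(r_t\le D)$. $\square$

### B.2 Time-varying discount factors

**Proof of Theorem 5.** All the values $Q(\gamma_{n,k})$ lie in one compact interval $J\subset(\alpha,1)$. We give an algorithm that guarantees $\liminf_n\bar p_n$, and show that no algorithm guarantees less than $\limsup_n\bar p_n$. Together, these prove all the claims.

*Upper bound.* We add up Kelly bettors that are replenished in each round, as in the Shiryaev–Roberts statistic. Give each rational $s\in(\alpha,1)$ a budget $\varepsilon_s>0$, with $\sum_s\varepsilon_s=\varepsilon$. Let $\beta_s=(s-\alpha)/\sigma^2$ and $Y_0^s=\varepsilon_s$, and define
$$U_t^s=\lambda_tY_{t-1}^s+(1-\lambda_t)\varepsilon_s,\qquad r_t=\sum_s\beta_sU_t^s,\qquad Y_t^s=U_t^s\big[1+\beta_s(\mathrm{err}_t-\alpha)\big].$$
The bracket equals $s/\alpha$ on a miss and $(1-s)/(1-\alpha)$ otherwise. Hence $0<Y_t^s\le\varepsilon_s\alpha^{-t}$, and the series for $r_t$ converges. The discounted wealth of bettor $s$ is $Y_t^s-\varepsilon_s$, so the algorithm is anchored by Eq. (6).

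Suppose the scores are at most $D$. A miss implies $U_t^s\le D/\beta_s$, while a covered round gives $Y_t^s\le\max\{Y_{t-1}^s,\varepsilon_s\}$. Also $Y_t^s\ge(1-\lambda_+)(1-s)\varepsilon_s$. So $\log Y_t^s$ stays in a bounded interval, whose length we call $C_{s,D}$.

Let $f$ be the fraction of misses in block $k$. Since $U_t^s\ge\lambda_tY_{t-1}^s$, summing the increments of $\log Y_t^s$ over the block gives
$$\mathrm{kl}(s\|\alpha)+(f-s)\log\frac{s(1-\alpha)}{\alpha(1-s)}\le\gamma_{n,k}+\frac{C_{s,D}}n.$$
Given $\eta>0$, choose finitely many rationals in $(\alpha,1)$ that meet $(y,y+\eta)$ for every $y\in J$. Use one of them with $Q(\gamma_{n,k})<s<Q(\gamma_{n,k})+\eta$. Then
$$f\le Q(\gamma_{n,k})+\eta+C/n,$$
where $C$ does not depend on $n$ or $k$. The long-run miscoverage is therefore at most $\bar p_n+\eta+C/n$ for every $n$. Take the lower limit in $n$, and let $\eta\to0$.

*Lower bound.* Fix a small $\eta>0$. Under i.i.d. Bernoulli$(\alpha)$ bits, let $E_k$ be the event that block $k$ contains at least $n(Q(\gamma_{n,k})-\eta)$ ones. Recall the standard bound
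$$\mathbb P(\mathrm{Bin}(n,\alpha)=j)\ge\frac{e^{-n\,\mathrm{kl}(j/n\|\alpha)}}{n+1}.$$
Apply it with $j=\lceil n(Q(\gamma_{n,k})-\eta)\rceil$. By compactness of $J$, for all large $n$ and all $k$,
$$\mathbb P(E_k)\ge2e^{-n\gamma_{n,k}}.$$

Fix such an $n$ and any anchored algorithm. Use the scores $Db_t$, with $D=\varepsilon\alpha^{-2n}$. Let $Y_t=W_t+\varepsilon\ge0$. Since the next score could be $0$, anchoring forces
$$\alpha r_t\le\lambda_tW_{t-1}+\varepsilon\le\max\{Y_{t-1},\varepsilon\},\qquad\text{and hence}\qquad Y_t\le\frac{\max\{Y_{t-1},\varepsilon\}}\alpha.$$

Suppose $Y\le\varepsilon\alpha^{-n}$ at the start of block $k$, which is true for $k=1$. Then $r_t\le D$ throughout the block, whatever its bits are. So every one is a miss, and the gain in round $t$ is $r_t(b_t-\alpha)$. Under Bernoulli$(\alpha)$ bits these gains have mean zero. Using $\lambda_t>\alpha$ in the last step,
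$$\mathbb E[Y_{\mathrm{end}}]\le e^{-n\gamma_{n,k}}Y_{\mathrm{start}}+\varepsilon\le2e^{-n\gamma_{n,k}}\,\varepsilon\alpha^{-n}.$$
Since $Y_{\mathrm{end}}\ge0$, some bit string in $E_k$ has $Y_{\mathrm{end}}\le\varepsilon\alpha^{-n}$. Play that string and continue with the next block.

The resulting score sequence is bounded, and its long-run miscoverage is at least $\bar p_n-\eta$. This holds for all large $n$, and $\eta$ is arbitrary. $\square$
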